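# A short proof of the facet theorem for path lifting in the orientation model for vertex coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path lifting is a procedure of Delle Donne and Marenco that merges two valid inequalities of the orientation model for vertex coloring. Their facet theorem gives conditions under which two facet-inducing inequalities with disjoint supports, merged across a cut edge, produce a facet. We prove this theorem by projecting out the variable of the cut edge, with no need to construct or count affinely independent points. We keep the original hypotheses and make explicit two assumptions that the original proof uses tacitly: there are at least three colors, and the color variables of the two endpoints have coefficients $-1$ and $+1$ in their respective inequalities. Examples show that the statement is false if either is omitted. The polytope need not be full-dimensional.

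KEYWORDS: vertex coloring, orientation model, path lifting, facets.

## 1. Introduction

Let $G=(V,E)$ be a graph with linearly ordered vertices, and let $C=\{0,\dots,|C|-1\}$ be a set of colors. The *orientation model* of Borndörfer, Eisenblätter, Grötschel and Martin [2] encodes a proper coloring of $G$ as a vector $(x,y)$. Here $x_u\in C$ is the color of $u$. For an edge $uv$ with $u<v$, we have $y_{uv}=1$ if $x_u<x_v$ and $y_{uv}=0$ otherwise, and $y_{vu}$ abbreviates $1-y_{uv}$. We call these vectors *solutions* and write $P_{\rm col}(G)$ for their convex hull. Reversing the order of the colors is an affine symmetry of this polytope (see [4, Section 1], where the observation is credited to Gerhardt).

Delle Donne and Marenco [4] introduced *path lifting*, which combines two valid inequalities along a path. They showed that the output is valid [4, Theorem 3.1], and they gave conditions under which it induces a facet when the path is a cut edge [4, Theorem 3.2]. The latter theorem is our subject, and theirs is the only earlier proof we know of. It takes affinely independent points in both input facets, truncates them to the two sides of the edge, and extracts independent subfamilies of prescribed sizes. It then glues these into one independent family and adds two recolored solutions, checking independence after each.

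Our proof rests on the fact that a facet and one point outside it affinely span the whole polytope. It follows that the lifted face spans either side of the cut edge while the coloring of the other side is held fixed. Only one coordinate belongs to neither side, so the face has codimension at most one. This step, Claim 3 below, replaces the entire construction and count.

Claims 1 and 2 prepare this step. They also establish two facts that [4] uses without proof: the colors used in the recoloring belong to $C$, and each input inequality depends only on its own side of the edge.

The recoloring and the idea of combining halves of two solutions come from [4]. Projection [1] and composition along small cutsets [3, 5] are standard themes in polyhedral combinatorics. We use no result from these works.

## 2. Path lifting

### 2.1. The procedure

The input consists of two vertices $v,w$, vectors $\mu^2,\mu^4\ge \mathbf 0$, and the following inequalities, all valid for $P_{\rm col}(G)$:

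$$\pi^1x+\mu^1y\ge\alpha_1,\qquad \pi^3x+\mu^3y\ge\alpha_3, \tag{1}$$

$$\pi^1x-x_v+(\mu^1+\mu^2)y\ge\alpha_1+\alpha_2, \tag{2}$$

$$\pi^3x+x_w+(\mu^3+\mu^4)y\ge\alpha_3+\alpha_4. \tag{3}$$

Put $\mu=\sum_{i=1}^4\mu^i$ and $\alpha=\sum_{i=1}^4\alpha_i$. For a path $P$ with vertices $v=v_0,\dots,v_k=w$, put $|P|=k$ and $\overleftarrow Y(P)=\sum_{i=0}^{k-1}y_{v_{i+1}v_i}$. Given $\theta\ge0$, the output of *path $\theta$-lifting* is

$$(\pi^1+\pi^3)x+x_w-x_v+\mu y\ \ge\ \alpha+\theta-\theta\overleftarrow Y(P). \tag{4}$$

Let $f$ and $g$ be the slacks (left side minus right side) of (2) and (3), and set $p=-\alpha_2$ and $q=\alpha_4$. Then (4) reads $f+g\ge\theta(1-\overleftarrow Y(P))$. From (1)–(3) and $\mu^2,\mu^4\ge\mathbf 0$ we get

$$f\ge\max\{0,\ p-x_v\},\qquad g\ge\max\{0,\ x_w-q\}\qquad\text{on }P_{\rm col}(G). \tag{5}$$

For completeness, here is the validity argument of [4] in this notation.

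**Proposition 2.1** ([4, Theorem 3.1]). *If $|P|\ge\theta+q-p$, then (4) is valid for $P_{\rm col}(G)$.*

*Proof.* For a solution with $\overleftarrow Y(P)\ge1$, it suffices that $f+g\ge0$. In any other solution the colors increase along $P$, so (5) gives $f+g\ge p-q+|P|\ge\theta$. □

### 2.2. Facets across a cut edge

The *support* of an inequality is the set of vertices $u$ such that $x_u$, or the variable of some edge at $u$, has a nonzero coefficient. A *cut edge* is an edge lying on no cycle.

The next statement is [4, Theorem 3.2]. Its first sentence records the two tacit assumptions, which are discussed in Section 2.3.

**Theorem 2.2.** *Let the input be as in Section 2.1, with $|C|\ge3$ and $\pi^1_v=\pi^3_w=0$. Let $vw$ be a cut edge, let $q<p$, and put $\theta=1+p-q$. Assume that (2) and (3) have disjoint supports and induce facets $F_1$ and $F_2$ of $P_{\rm col}(G)$. Assume also that $F_1\cap F_2$ contains solutions $z^a=(x^a,y^a)$ and $z^b=(x^b,y^b)$, both with $(x_v,x_w)=(p,q)$, such that*

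*i. each neighbor $u$ of $w$ has $x^a_u\ne p+1$, and has $x^a_u\notin[q,p+1]$ if $\mu^3_{uw}\ne0$ or $\mu^4_{uw}\ne0$;*

*ii. each neighbor $u$ of $v$ has $x^b_u\ne q-1$, and has $x^b_u\notin[q-1,p]$ if $\mu^1_{uv}\ne0$ or $\mu^2_{uv}\ne0$.*

*Then (4), taken along the edge $vw$, induces a facet of $P_{\rm col}(G)$.*

*Proof.* Inequality (4) is now $f+g\ge\theta y_{vw}$, and it is valid by Proposition 2.1. Let $F$ be its face. By permuting the colors of a solution, we can give $v$ and $w$ any two distinct colors. For $(x_v,x_w)=(0,2)$, (5) gives $f+g\ge\theta+1$, so $F$ is a proper face.

By (5), $x_v\ge p$ on $F_1$ and $x_w\le q$ on $F_2$. The support of (2) contains $v$, so $g$ involves neither $x_v$ nor any edge at $v$. Likewise, $f$ involves neither $x_w$ nor any edge at $w$. Reversing the colors and exchanging $(v,f,z^b)$ with $(w,g,z^a)$ preserves (5) and the inequality $f+g\ge\theta y_{vw}$, and it interchanges conditions i and ii. Each argument below therefore has a symmetric counterpart.

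**Claim 1: Recoloring $v$ with $q-1$ in $z^b$ gives a solution $\hat z\in F$ with $f(\hat z)=\theta$.** If $q=0$, then $F_2$ would lie in the proper face $y_{vw}=0$ and miss its solutions with $(x_v,x_w)=(2,1)$. This is impossible for a facet, so $q-1\in C$. By condition ii, the new coloring is proper and no edge variable occurring in $f$ changes. Thus $f$ rises from $0$ to $\theta$, $g$ remains $0$, and $y_{vw}$ becomes $1$. This proves the claim.

Let $Z$ consist of $\hat z$ and the solutions in $F_1$. Since $F_1$ is a facet and $f(\hat z)\neq0$,

$$\operatorname{aff}Z=\operatorname{aff}P_{\rm col}(G). \tag{6}$$

Let $s$ collect the coordinates belonging to the component of $v$ in $G-vw$, and let $t$ collect those belonging to the rest of $G-vw$. We write a solution as $(s,t)$, since its two halves determine the remaining coordinate $y_{vw}$. The first half of one solution and the second half of another form a solution whenever they give $v$ and $w$ different colors. Write $z^a=(s^a,t^a)$, $z^b=(s^b,t^b)$ and $\hat z=(\hat s,t^b)$.

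**Claim 2: On solutions, $f$ depends only on $s$ and $g$ depends only on $t$.** As $f$ does not involve $y_{vw}$, we may write $f=f_1(s)+f_2(t)$ with $f_1,f_2$ affine and $f_2(t^b)=0$. Then $f_1=p-x_v$ at both $s^b$ and $\hat s$.

Take a solution $(s,t)\in F_1$. At least one of $(s^b,t)$ and $(\hat s,t)$ is a solution, and applying $f\ge p-x_v$ to it gives $f_2(t)\ge0$. Also, $(s,t^b)$ is a solution because $p>q$, so $f_1(s)\ge0$. Since $f_1(s)+f_2(t)=0$, we get $f_2(t)=0$. Hence $f_2$ vanishes on $Z$, and by (6) on every solution. The statement for $g$ is symmetric.

**Claim 3: $\dim F\ge\dim P_{\rm col}(G)-1$.** For every $(s,t)\in Z$ we have $(s,t^b)\in F$. For $\hat z$ this is Claim 1. For $(s,t)\in F_1$, the solution $(s,t^b)$ has $y_{vw}=0$, and it has $f=g=0$ by Claim 2.

Let $A$ and $B$ be the affine hulls of all first halves and of all second halves of solutions, respectively. By (6), the first halves of the points of $Z$ affinely span $A$. So the projection of $\operatorname{aff}F$ that deletes $y_{vw}$ contains $A\times\{t^b\}$. By symmetry it also contains $\{s^a\}\times B$. Since $P_{\rm col}(G)\subseteq A\times B\times\mathbb R$, we conclude that

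$$\dim F\ \ge\ \dim A+\dim B\ \ge\ \dim P_{\rm col}(G)-1 .$$

As $F$ is a proper face, it is a facet. □

### 2.3. The two tacit assumptions

The conditions $|C|\ge3$ and $\pi^1_v=\pi^3_w=0$ are not printed in [4, Theorem 3.2], but the proof given there relies on both. It uses the four colors $q-1,q,p,p+1$, and it treats $\pi^1x$ and $\pi^3x$ as unchanged when $v$ or $w$ is recolored. The following examples show that neither condition can be omitted. In both, we start with the inequalities (1) equal to $0\ge0$.

**Remark 2.1.**

1. *Two colors.* Let $G$ be the single edge $vw$, with $|C|=2$, $f=1-x_v$ and $g=x_w$. The polytope is a segment, and $F_1=F_2$ is its endpoint with $(x_v,x_w)=(1,0)$. All other hypotheses hold, with $\theta=2$. However, $f+g=2y_{vw}$ on the whole segment, so (4) does not induce a facet.

2. *Other coefficients.* Let $G$ be the path $u,v,w,u'$, with the vertices in this order. Take $|C|=4$, $f=2-x_v+y_{uv}$ and $g=x_w-1+y_{wu'}$. The colorings
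$$1201,\quad 1301,\quad 2301,\quad 2101,\quad 1202,\quad 1210,\quad 1010$$
give seven affinely independent points of $\mathbb R^7$ in the proper face $g=0$. Thus $F_2$ is a facet, and so is $F_1$ by symmetry. Theorem 2.2 applies with $z^a=z^b=3210$ and yields a facet $F$.

   Now add (2) to the first inequality in (1), keeping $\mu^2$ and $\alpha_2$. This makes $\pi^1_v=-1$, replaces $f$ by $2f$, and preserves all other hypotheses. The new output $2f+g\ge\theta y_{vw}$ induces $F\cap F_1$. This face misses $\hat z$, so it is strictly contained in $F$ and is not a facet.

## 3. Final remarks

The proof never computes the dimension of $P_{\rm col}(G)$, of either side, or of $F_1\cap F_2$. It therefore also covers color sets so small that the polytope satisfies nontrivial equations.

The cut edge has two roles: it lets us combine halves of solutions, and it leaves just one coordinate outside the two halves. A longer path leaves several such coordinates, and the argument above does not decide whether path lifting produces a facet in that case.
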